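\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\text{T}}

\title{When does a computer model improve the Kennedy-O'Hagan predictor? Exact asymptotic error and a break-even number of runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{TW18} argue heuristically that Kennedy-O'Hagan calibration lowers the prediction error by a constant factor, and they expect their conclusions to persist when the computer code has to be emulated. We find the exact asymptotic prediction error for both cheap and emulated codes, under Mat\'ern priors with unknown variances. For a cheap code the heuristic is correct, and we identify the factor. For an emulated code there is an explicit break-even number of simulation runs, below which the prediction is worse than with no computer model at all, however small the discrepancy. If the emulator variance is estimated from the runs alone, the rate of convergence can be lost as well. A single kink in the code destroys the rate even for the fully Bayesian predictor, and even with far more runs than physical observations. For smooth codes, discarding the emulator uncertainty restores the whole gain.
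\end{abstract}

\section{Introduction}

A computer model is built in the hope that it will tell us something about a physical process that the physical data alone do not. The standard way to combine the two is the method of \citet{KO01}, abbreviated below as KO. It writes the physical process as the computer output at an unknown \textit{calibration parameter} plus a discrepancy function. The discrepancy has a Gaussian process prior. When the code is expensive, a second Gaussian process, the \textit{emulator}, represents the code between the available runs.

\citet{TW16} show that the KO estimate of the calibration parameter can depend strongly on the prior. \citet{TW18} find that prediction is more stable: for a cheap code and a prescribed smoothing parameter, the KO predictor attains the optimal nonparametric rate. This rate is also attained without any computer model, so it does not explain why one should use the model. They give a heuristic argument that calibration gains a constant factor. They also state their belief that an expensive code would not change their general conclusion, and they leave the estimation of the process variance open.

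The closest later work treats cheap codes. \citet{DC18} derive risk bounds with unspecified constants, for a smoothing parameter that depends on the unknown discrepancy. They show that the upper bound is smallest when the calibration parameter minimizes the native norm of the discrepancy. \citet{TWW20} prove that the KO estimator with a prescribed smoothing parameter tends to this minimizer, and \citet{GXW22} obtain rates for a modified prior. A comparison of rates or of upper bounds cannot tell which of two rate-optimal predictors is the more accurate. For expensive codes, \citet{LBB09} discuss by examples how the emulator and the discrepancy interfere with each other. \citet{ST18} and \citet{RDH26} study how an emulator perturbs the posterior of an inverse problem with fixed data.

In this work we determine the prediction error itself, including its constant, in the model that contains both the discrepancy and the emulator. Let $n$ be the number of physical observations, $l$ the number of simulation runs, $d$ the number of control variables and $\upsilon$ the Mat\'ern smoothness. One formula, Theorem \ref{th:main}, has the following consequences.
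\begin{enumerate}[(a)]
\item For a cheap code, the squared error is proportional to the smallest native norm of the discrepancy raised to the power $d/(\upsilon+d)$. This proves the heuristic of \citet{TW18} for the Bayesian predictor.
\item For a smooth expensive code, the computer model helps if and only if $l$ exceeds an explicit multiple of $n^{d/(2\upsilon+2d)}$. With fewer runs it does harm. The harm is a constant factor for the fully Bayesian predictor and an unbounded factor for the usual two-stage predictor. It disappears if the emulator mean is used as though it were the code.
\item If the code has one kink in one calibration parameter, additional runs can make the prediction worse. For any $\upsilon\geq 3/2$, the squared error can be as large as $n^{-3/(d+3)}$, up to a logarithmic factor. This is polynomially larger than the error with no computer model, and it can happen with $l\gg n$.
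\end{enumerate}

Our analysis builds on the decomposition of a marginal likelihood into a norm term and a determinant term. This was developed for a single variance parameter by \citet{W85}, \citet{SVZ13} and \citet{SV15}. Here two variances compete, the design is random, and the prior covariance of the physical process depends on the calibration parameter through the runs.

Section \ref{Sec:KO} describes the predictors. Section \ref{Sec:Theory} states the results, and Section \ref{Sec:discussions} discusses their scope. The proofs are in Appendix \ref{App:proof}.

\section{Review on the Kennedy-O'Hagan Method}\label{Sec:KO}

Let $\Omega\subset\mathbb{R}^d$ and $\Theta\subset\mathbb{R}^q$ be compact convex sets with nonempty interiors. The physical observations are
\[
y_i^p=\zeta(x_i)+e_i,\qquad i=1,\ldots,n,
\]
where the $x_i$ are uniform on $\Omega$, the $e_i$ are $N(0,\sigma_0^2)$, and all are independent. The true process $\zeta$ and the computer output $y^s(x,\theta)$ are deterministic functions. The Gaussian processes below serve only to define the predictors.

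\subsection{The Case of Cheap Computer Simulations}

We use the KO model in the form $\zeta=y^s(\cdot,\theta)+\delta$, as in \citet{H04} and \citet{TW18}. The prior of $\delta$ is a centered Gaussian process with covariance $\tau^2\Phi$, where
\[
\Phi(x,x')=M_\upsilon(2\sqrt{\upsilon}\gamma|x-x'|),\qquad M_\upsilon(r)=\frac{r^\upsilon K_\upsilon(r)}{2^{\upsilon-1}\Gamma(\upsilon)},
\]
is the Mat\'ern kernel with fixed $\upsilon\geq1$ and $\gamma>0$. The parameter $\theta$, the variance $\tau^2$ and the noise variance $\sigma^2$ have independent priors. The \textit{KO predictor} $\hat\zeta$ is the posterior mean of $\zeta$.

Taking $y^s\equiv0$ gives ordinary Gaussian process regression on the physical data. We denote this predictor by $\hat\zeta_0$ and use it as the benchmark.

\subsection{The Case of Expensive Computer Simulations}

Now the code is observed only at distinct points $z_j=(x_j^s,\theta_j^s)$, $j=1,\ldots,l$. Its prior is a centered Gaussian process with covariance $\tau'^2\Phi^s$, independent of $\delta$. We suppose that $\Phi^s$ is a H\"older continuous, strictly positive definite kernel on $\Omega\times\Theta$ with
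\begin{equation}\label{slice}
\Phi^s((x,\theta),(x',\theta))=\Phi(x,x')\quad\text{for every }\theta .
\end{equation}
Examples are the product of $\Phi$ and a correlation function on $\Theta$, and the Mat\'ern kernel
\begin{equation}\label{jointmatern}
\Phi^s(z,z')=M_\upsilon(2\sqrt{\upsilon}\gamma|z-z'|).
\end{equation}
Other scale parameters for $\theta$ are absorbed in (\ref{jointmatern}) by rescaling $\Theta$.

Let $\N$ and $\N^s$ be the native spaces of $\Phi$ and $\Phi^s$ \citep{Wen05}. The emulator mean $\hat y$ is the kernel interpolant of the runs. With $\mathbf{y}^s=(y^s(z_j))_j$, put
\[
A_l=\|\hat y\|_{\N^s}^2=(\mathbf{y}^s)^\T\big(\Phi^s(z_j,z_k)\big)_{jk}^{-1}\,\mathbf{y}^s .
\]
The likelihood of $\tau'^2$ from the runs is proportional to $\tau'^{-l}\exp\{-A_l/(2\tau'^2)\}$, which is maximized at $A_l/l$. \citet{K20} study this estimate for deterministic functions. We consider three treatments of $\tau'^2$.
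\begin{itemize}
\item The \textit{fully Bayesian} predictor gives $\tau'^2$ an independent prior, as in \citet{H04}.
\item The \textit{two-stage} predictor fixes $\tau'^2=A_l/l$. Estimating the emulator parameters from the runs alone is recommended by \citet{KO01} and \citet{LBB09}.
\item The \textit{plug-in} predictor fixes $\tau'^2=0$, that is, it treats $\hat y$ as a cheap code.
\end{itemize}
In each case $\hat\zeta$ is the posterior mean of $y^s(\cdot,\theta)+\delta$, with $\theta$, $\tau^2$ and $\sigma^2$ integrated out. To cover a cheap code with the same notation, we set $\hat y=y^s$ and $\tau'^2=0$.

\section{Theoretical Studies}\label{Sec:Theory}

Write $m=\upsilon+d/2$ and $\alpha=d/(2m)\in(0,1)$. The space $\N$ is the Sobolev space $H^m(\Omega)$ with an equivalent norm \citep{TW16}. Put
\[
\|f\|_2^2=\frac1{|\Omega|}\int_\Omega f^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2,\qquad \epsilon(\cdot,\theta)=\zeta-y^s(\cdot,\theta).
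\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$. The relation $X_n\sim Y_n$ means that $X_n/Y_n\to1$, in probability if the ratio is random. The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] $\zeta\in\N$ is nonzero, $y^s$ is Lipschitz continuous, and $\theta\mapsto y^s(\cdot,\theta)$ is continuous from $\Theta$ to $\N$.
\item[(A2)] The prior $\pi$ of $\theta$ is any probability measure on $\Theta$. The computer model is imperfect:
\[
B:=\min_{\theta\in\operatorname{supp}\pi}\|\epsilon(\cdot,\theta)\|_\N^2>0 .
\]
We denote a minimizer by $\theta'$. It need not be unique.
\item[(A3)] The prior of $\sigma^2$ is carried by a compact subinterval of $(0,\infty)$ with $\sigma_0^2$ in its interior, and its density is bounded below there. The priors of $\tau^2$ and $\tau'^2$ are proper, with densities at least $c\min(r,1/r)^C$ at each $r>0$.
\item[(A4)] For an expensive code, $y^s\not\equiv0$, the runs are nonrandom, $l=l_n\leq n^C$, and the fill distance of the runs in $\Omega\times\Theta$ tends to zero.
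\end{enumerate}
Half-Cauchy priors on $\tau$ and $\tau'$ satisfy (A3).

\subsection{An Exact Formula for the Prediction Error}

Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of the integral operator with kernel $\Phi$ under the uniform distribution on $\Omega$. By the theorem of \citet{Wid63},
\begin{equation}\label{weyl}
\mu_j\sim(w/j)^{1/\alpha},\qquad
w=\frac{\omega_d|\Omega|^{1-\alpha}}{(2\pi)^d}\left\{\frac{2^d\pi^{d/2}(4\upsilon\gamma^2)^\upsilon\Gamma(m)}{\Gamma(\upsilon)}\right\}^{\alpha},
\end{equation}
where $\omega_d$ is the volume of the unit ball. Define
\[
V(s)=v\left(\frac{ns}{\sigma_0^2}\right)^\alpha,\qquad v=\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}\,w .
\]
We shall see that $\sigma_0^2V(s)/n$ is the average sampling variance of Gaussian process regression with prior covariance $s\Phi$.

The posterior of the two process variances is governed by the function
\begin{equation}\label{objective}
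\Psi_n(\tau^2,\tau'^2)=\frac{B}{\tau^2}+\frac{V(\tau^2+\tau'^2)}{\alpha}+\frac{A_l}{\tau'^2}+l\log\tau'^2,
\end{equation}
which is strictly convex and coercive in $(\log\tau^2,\log\tau'^2)$. For the fully Bayesian predictor, let $(\tau_n^2,\tau_n'^2)$ be its minimizer. For the other predictors, let $\tau_n'^2$ be the fixed value of $\tau'^2$, and let $\tau_n^2$ minimize the first two terms of (\ref{objective}). In all cases put
\[
s_n=\tau_n^2+\tau_n'^2,\qquad V_n=V(s_n).
\]

We also need a measure of how much the runs reveal about the code at a single value of $\theta$. By (\ref{slice}), the map $\Phi(\cdot,x)\mapsto\Phi^s(\cdot,(x,\theta))$ extends to an isometry $E_\theta:\N\to\N^s$. Its adjoint is the restriction $F\mapsto F(\cdot,\theta)$, and therefore
\begin{equation}\label{restriction}
\|F(\cdot,\theta)\|_\N\leq\|F\|_{\N^s}.
\end{equation}
Let $P_l$ be the orthogonal projection onto the span of the $\Phi^s(\cdot,z_j)$, and set $W_\theta=E_\theta^*P_lE_\theta$. Then $0\leq W_\theta\leq I$, and $W_\theta$ has rank at most $l$. Its trace is the effective number of degrees of freedom of $y^s(\cdot,\theta)$ that the runs determine. The next lemma shows that this number is usually far below $l$.

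\begin{lemma}\label{lem:trace}
For the kernel (\ref{jointmatern}), any set of runs, any $\theta\in\Theta$ and any $r>0$,
\[
\tr W_\theta\leq Cr^{-d}+\#\{j:|\theta_j^s-\theta|<r\},
\]
where $C$ depends only on $\Omega$, $q$, $\upsilon$ and $\gamma$.
\end{lemma}

\begin{theorem}\label{th:main}
Suppose that the code is cheap, or that it is expensive and the following conditions hold.
\begin{enumerate}
\item[(C1)] $A_l\leq n^C$ and $V_n=O(n^{1-c})$.
\item[(C2)] Either $y^s\in\N^s$, or $1+\int\|\zeta-\hat y(\cdot,\theta)\|_\N^2\,\pi(d\theta)=o(s_nV_n)$.
\item[(C3)] Either $\sup_\theta\tr W_\theta=o(V_n)$, or $\tau_n'^2=o(s_n)$.
\end{enumerate}
Then
\begin{equation}\label{mainformula}
\|\hat\zeta-\zeta\|_n^2\sim\frac{\sigma_0^2V_n}{n},\qquad
\frac1n\sum_{i=1}^n\operatorname{Var}(\zeta(x_i)\mid\text{data})\sim\frac{\sigma_0^2V_n}{(1-\alpha)n}.
\end{equation}
If the code is cheap or $A_l=O(n^{2\upsilon/d})$, then also $\|\hat\zeta-\zeta\|_2^2\sim\sigma_0^2V_n/n$.
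\end{theorem}

By (\ref{mainformula}), the average posterior variance exceeds the actual error by the same factor $1/(1-\alpha)$ for every predictor. A proportionality of this kind is known for smoothing splines \citep{N88}.

\subsection{The Gain from a Cheap Code}

\begin{theorem}\label{th:cheap}
For a cheap code,
\[
\|\hat\zeta-\zeta\|_2^2\sim\left(\frac{v\sigma_0^2}{n}\right)^{\frac{2\upsilon+d}{2\upsilon+2d}}\|\epsilon(\cdot,\theta')\|_\N^{\frac{d}{\upsilon+d}} .
\]
In particular, let $\hat\zeta^{\,\theta}$ be the predictor that holds the calibration parameter at a value $\theta\in\operatorname{supp}\pi$. Then, in probability,
\[
\frac{\|\hat\zeta-\zeta\|_2^2}{\|\hat\zeta^{\,\theta}-\zeta\|_2^2}\longrightarrow
\left(\frac{\|\epsilon(\cdot,\theta')\|_\N}{\|\epsilon(\cdot,\theta)\|_\N}\right)^{\frac{d}{\upsilon+d}}\leq1 .
\]
\end{theorem}

Thus calibration predicts as well as the best fixed value of $\theta$, and its gain over any other value is a constant factor, as \citet{TW18} suggest. Their heuristic attributes the gain to the approximation error. In our setting the bias is negligible, and the gain arises because a smaller discrepancy leads the posterior to a smaller $\tau^2$, so that less noise is fitted.

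With $y^s\equiv0$, Theorem \ref{th:cheap} gives the error of the benchmark:
\begin{equation}\label{benchmark}
\|\hat\zeta_0-\zeta\|_2^2\sim\frac{\sigma_0^2D_n}{n},\qquad
D_n=v^{\frac1{1+\alpha}}\left(\frac{n\|\zeta\|_\N^2}{\sigma_0^2}\right)^{\frac{\alpha}{1+\alpha}}\asymp n^{\frac{d}{2\upsilon+2d}} .
\end{equation}

\subsection{The Break-Even Number of Runs}

Suppose now that the code is expensive and $y^s\in\N^s$. The relative sizes of the code and of the discrepancy are
\[
a=\frac{\|y^s\|_{\N^s}}{\|\zeta\|_\N},\qquad b=\frac{\|\epsilon(\cdot,\theta')\|_\N}{\|\zeta\|_\N}.
\]
We say that the runs are \textit{spread} if
\[
\lim_{r\to0}\limsup_{n\to\infty}\sup_{\theta}\,l^{-1}\#\{j:|\theta^s_j-\theta|<r\}=0 .
\]
Quasi-uniform designs and Latin hypercube designs have this property.

\begin{theorem}\label{th:threshold}
Let $y^s\in\N^s$ and $l/D_n\to\kappa\in[0,\infty]$. If $0<\kappa<\infty$, suppose also that $\Phi^s$ is given by (\ref{jointmatern}) and that the runs are spread. Then, in probability,
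\begin{equation}\label{ratio}
\frac{\|\hat\zeta-\zeta\|_2^2}{\|\hat\zeta_0-\zeta\|_2^2}\longrightarrow\xi^{\frac{d}{\upsilon+d}},
\end{equation}
where $\xi=b$ if $\kappa=\infty$, and $\xi$ is determined as follows if $\kappa<\infty$.
\begin{enumerate}[(i)]
\item For the fully Bayesian predictor, $\xi$ is the unique root in $(b,\infty)$ of
\begin{equation}\label{root}
(\xi-b)^2+\kappa\,\xi^{\frac{\upsilon}{\upsilon+d}}(\xi-b)=a^2 .
\end{equation}
In particular, $\xi=a+b$ if $\kappa=0$.
\item For the two-stage predictor with $\kappa>0$, $\xi$ is the unique root in $(b,\infty)$ of $\kappa\,\xi^{\upsilon/(\upsilon+d)}(\xi-b)=a^2$. If $\kappa=0$, then $\xi=\infty$, and the ratio in (\ref{ratio}) is asymptotic to $(a^2D_n/l)^\alpha$.
\item For the plug-in predictor, $\xi=b$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:breakeven}
In Theorem \ref{th:threshold} we always have $a+b\geq1$, and the inequality is strict unless $y^s(\cdot,\theta')$ is a multiple of $\zeta$. Suppose that $b<1$, so that the code would help if it were cheap. Then the limit in (\ref{ratio}) is larger than one for $\kappa<\kappa^*$ and smaller than one for $\kappa>\kappa^*$, where
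\[
\kappa^*=\frac{a^2-(1-b)^2}{1-b}\quad\text{(fully Bayesian)},\qquad
\kappa^*=\frac{a^2}{1-b}\quad\text{(two-stage)}.
\]
\end{corollary}

Hence no computer model in $\N^s$ improves the fully Bayesian prediction when $l=o(D_n)$. This holds although the emulator converges to the code, and although the plug-in predictor obtains the whole gain from the same runs.

The reason can be read from (\ref{objective}). With few runs the term $l\log\tau'^2$ is too weak to hold $\tau'^2$ down. For a given total variance $s$, the minimum of $B/\tau^2+A_l/\tau'^2$ is $(B^{1/2}+A_l^{1/2})^2/s$. The posterior therefore behaves as if the norm of the whole code had been added to the norm of the discrepancy, and this sum is at least $\|\zeta\|_\N$ in the limit.

For example, take $d=5$, $\upsilon=5/2$, $a=2$ and $b=0.1$. The fully Bayesian error is $0.22$ times the benchmark when $\kappa=\infty$ and $1.64$ times the benchmark when $\kappa=0$. It breaks even at about $3.5D_n$ runs.

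\subsection{A Code with a Kink}

For $y^s\in\N^s$ the break-even number is of smaller order than $n$. However, membership in $\N^s$ requires much more smoothness in $\theta$ than the Lipschitz condition of \citet{TW18}. Consider $\Omega=[0,1]^d$, $\Theta=[0,1]^q$ and
\begin{equation}\label{kink}
y^s(x,\theta)=y_0(x,\theta)+\max(\theta^{(1)}-1/2,\,0),
\end{equation}
where $y_0$ is infinitely differentiable on $\mathbb{R}^{d+q}$ and $\theta^{(1)}$ is the first coordinate of $\theta$. This code satisfies (A1), so Theorem \ref{th:cheap} would apply if it were cheap.

\begin{theorem}\label{th:kink}
Let $\upsilon\geq3/2$, let $\Phi^s$ be given by (\ref{jointmatern}), and let $\pi$ have a bounded density. Suppose that the code (\ref{kink}) is run on the lattice $h\mathbb{Z}^{d+q}\cap[0,1]^{d+q}$, where $1/h$ is an even integer, $h\to0$ and $nh^{d+3}\to\infty$. Then (\ref{mainformula}) holds with
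\begin{align*}
V_n&\asymp(nh^{3-2\upsilon})^\alpha&&\text{(two-stage)},\\
V_n&\asymp\min\left\{(nh^{3-2\upsilon})^\alpha,\ (nlh^{3-2\upsilon})^{\frac{\alpha}{1+\alpha}}\right\}&&\text{(fully Bayesian)}.
\end{align*}
In both cases $V_n/D_n\to\infty$. If $lh^{3-2\upsilon}=O(n^{2\upsilon/d})$, then also $\|\hat\zeta-\zeta\|_2^2\sim\sigma_0^2V_n/n$.
\end{theorem}

For $\upsilon>3/2$, the order of the error increases with the number of runs throughout this range. At $h\asymp n^{-1/(d+3)}\log n$ the error is $n^{-3/(d+3)}$ up to a logarithmic factor. For instance, let $d=1$, $q=7$ and $\upsilon=5/2$. Ignoring logarithms, $n^2$ runs then give a squared $L_2$ error of order $n^{-3/4}$, while no runs at all give $n^{-6/7}$. The theorem applies even if the kink lies outside the support of $\pi$, because the kink acts through the common variance $\tau'^2$.

\section{Discussions}\label{Sec:discussions}

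The results confirm part of the belief of \citet{TW18} about expensive codes. For a code in the native space of the emulator, the fully Bayesian predictor has the same rate as for a cheap code. The constant-factor gain needs sufficiently many runs, and under their Lipschitz condition even the rate can fail.

Emulator uncertainty is usually propagated to guard against overconfidence. For prediction within $\Omega$ and $y^s\in\N^s$, Theorems \ref{th:main} and \ref{th:threshold} show that this guard is asymptotically unnecessary. The plug-in predictor has the smallest limiting error of the three, and its average posterior variance is conservative by the same factor as the others. We make no such claim for inference on $\theta$ or for extrapolation outside $\Omega$.

Several restrictions should be noted. As in the noisy case of \citet{TW18}, the parameters $\upsilon$ and $\gamma$ are fixed, and by (\ref{slice}) they are shared by the two processes. The emulator has prior mean zero. We omit the regression coefficient by which \citet{KO01} multiply the code; it would give the posterior a way to switch the code off. Assumption (A3) excludes inverse gamma priors, whose exponential factors have the same order as the terms of (\ref{objective}). Finally, all our comparisons are among predictors tuned by the likelihood, and tuning by cross-validation would need a separate analysis.

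\appendix

\section{Technical Proofs}\label{App:proof}

We first prove Lemma \ref{lem:trace}. We then establish two auxiliary lemmas, on the design and on the likelihood, and finally prove the theorems.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Put $\langle\omega\rangle=(4\upsilon\gamma^2+|\omega|^2)^{1/2}$, and let $p(\omega)\propto\langle\omega\rangle^{-2m}$ be the spectral density of $\Phi$. The spectral density of (\ref{jointmatern}) at $(\omega,\omega')\in\mathbb{R}^d\times\mathbb{R}^q$ is proportional to $(\langle\omega\rangle^2+|\omega'|^2)^{-m-q/2}$. Integrating out $\omega'$ gives
\begin{equation}\label{partial}
\Phi^s((x,\theta),(\tilde x,\tilde\theta))=\int_{\mathbb{R}^d}e^{i\omega\cdot(x-\tilde x)}M_m(\langle\omega\rangle|\theta-\tilde\theta|)\,p(\omega)\,d\omega .
\end{equation}

For complex numbers $c_j$ and points $t_j\in\mathbb{R}^q$ with $|t_j|\geq L$, we claim that
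\begin{equation}\label{far}
\Big|\sum_jc_jM_m(|t_j|)\Big|^2\leq Ce^{-L/2}\sum_{j,k}c_j\bar c_kM_m(|t_j-t_k|).
\end{equation}
For $L\leq1$ this is the Cauchy-Schwarz inequality in the native space of $M_m$, which is $H^{m+q/2}(\mathbb{R}^q)$. For $L>1$, take a smooth $\chi$ with $\chi(t)=1$ for $|t|\leq1/2$ and $\chi(t)=0$ for $|t|\geq1$. The function $\{1-\chi(t/L)\}M_m(|t|)$ equals $M_m(|t|)$ at every $t_j$. On $|t|\geq1/2$, each derivative of $M_m(|t|)$ is bounded by a polynomial times $e^{-|t|}$. So this function has squared native norm at most $Ce^{-L/2}$, and the Cauchy-Schwarz inequality again gives (\ref{far}).

Call a run far if $|\theta_j^s-\theta|\geq r$. Let $P'$ be the projection onto the span of the $\Phi^s(\cdot,z_j)$ over the far runs. Take $F=\sum_jc_j\Phi^s(\cdot,z_j)$ in this span, and take a finite sum $f=\sum_ka_k\Phi(\cdot,\tilde x_k)$. Write $\hat a(\omega)=\sum_ka_ke^{i\omega\cdot\tilde x_k}$. By (\ref{partial}),
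\[
\langle E_\theta f,F\rangle_{\N^s}=\int\hat a(\omega)\sum_jc_je^{-i\omega\cdot x_j^s}M_m(\langle\omega\rangle|\theta_j^s-\theta|)\,p(\omega)\,d\omega .
\]
Apply (\ref{far}) with $L=r\langle\omega\rangle$, then the Cauchy-Schwarz inequality in $\omega$, and then (\ref{partial}) to recognize $\|F\|_{\N^s}$. Taking the supremum over $\|F\|_{\N^s}\leq1$ yields
\[
\|P'E_\theta f\|_{\N^s}^2\leq C\int|\hat a(\omega)|^2e^{-r\langle\omega\rangle/2}p(\omega)\,d\omega .
\]
Here $|\hat a(\omega)|^2=\langle f,\cos(\omega\cdot)\rangle_\N^2+\langle f,\sin(\omega\cdot)\rangle_\N^2$, and both trigonometric functions have norm at most $C\langle\omega\rangle^m$ in $H^m(\Omega)$. Summing over an orthonormal basis of $\N$ that consists of such finite sums, we get
\[
\tr(E_\theta^*P'E_\theta)\leq C\int e^{-r|\omega|/2}\,d\omega=Cr^{-d}.
\]
Finally, $P_l-P'$ is a projection whose rank is the number of the remaining runs.
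\end{proof}

From now on let $n_*=\lfloor n/\log^2n\rfloor$ and $\lambda_*=n_*^{-1/\alpha}$. Let $S:\N\to\mathbb{R}^n$ be evaluation at $x_1,\ldots,x_n$, and let $\lambda_1\geq\cdots\geq\lambda_n$ be the eigenvalues of $SS^*=(\Phi(x_i,x_j))_{ij}$. We set $\lambda_j=0$ for $j>n$. Define
\[
\Lambda(r)=r-1-\log r,\qquad\psi(y)=\log(1+y)-\frac{y}{1+y}.
\]

\begin{lemma}\label{lem:design}
There are events with probability tending to one on which the following statements hold.
\begin{enumerate}[(i)]
\item $\big|\|f\|_n^2-\|f\|_2^2\big|\leq(\log n)^{-1/4}(\|f\|_2^2+\lambda_*\|f\|_\N^2)$ for all $f\in\N$.
\item $\lambda_j\sim n\mu_j$ uniformly in $j\leq n_*$.
\item Let $s$, $\sigma$ and $k$ depend on $n$, with $V(s)\to\infty$, $V(s)=O(n^{1-c})$, $\sigma\to\sigma_0$ and $0\leq k=o(V(s))$. Then the numbers $y_j=s\lambda_j/\sigma^2$ satisfy
\[
\sum_{j>k}\frac{y_j}{1+y_j}\sim\frac{V(s)}{1-\alpha},\qquad
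\sum_{j>k}\frac{y_j^2}{(1+y_j)^2}\sim V(s),\qquad
\sum_{j>k}\psi(y_j)\sim\frac{V(s)}{\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define $T$ on $\N$ by $\langle f,Tf\rangle_\N=\|f\|_2^2$, and let $T_n=S^*S/n$. Their eigenvalues are $\mu_j$ and $\lambda_j/n$. The interpolation inequality $\|f\|_\infty\leq C\|f\|_2^{1-\alpha}\|f\|_\N^\alpha$ \citep{AF03} gives $f(x)^2\leq Cn_*(\|f\|_2^2+\lambda_*\|f\|_\N^2)$. Hence the vectors $X_i=(T+\lambda_*)^{-1/2}\Phi(\cdot,x_i)$ satisfy $\|X_i\|_\N^2\leq Cn_*$.

We use the following case of the operator Bernstein inequality \citep{T15,M17}. If $X_i$ are independent and identically distributed, $\|X_i\|^2\leq L$ and $1/2\leq\|\mathbb{E}X_1\otimes X_1\|\leq1$, then for $0<\eta\leq1$,
\[
\mathbb{P}\Big(\Big\|\frac1n\sum_iX_i\otimes X_i-\mathbb{E}X_1\otimes X_1\Big\|>\eta\Big)\leq CL\exp\{-n\eta^2/(CL)\}.
\]
With $L=Cn_*$ and $\eta=(\log n)^{-1/4}$ the bound tends to zero. On the complementary event, $\pm(T_n-T)\leq\eta(T+\lambda_*)$, which is (i). The min-max principle then gives $|\lambda_j/n-\mu_j|\leq\eta(\mu_j+\lambda_*)$. This implies (ii), since $\mu_j\geq c\lambda_*$ for $j\leq n_*$.

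The sum $\sum_{j>n_*}\lambda_j/n$ is at most the trace of $T_n$ on the orthogonal complement of the first $n_*$ eigenvectors of $T$. That trace has mean $\sum_{j>n_*}\mu_j$. By Markov's inequality we may therefore assume $\sum_{j>n_*}\lambda_j\leq nn_*^{1-1/\alpha}\log n$.

Each summand in (iii) is increasing in $y_j$ and at most $\log(1+y_j)\leq y_j$. So the indices $j>n_*$ contribute at most $CV(s)\{V(s)/n_*\}^{1/\alpha-1}\log n=o(V(s))$. For the other indices put $N=w(ns/\sigma_0^2)^\alpha$. By (ii) and (\ref{weyl}), $y_j\leq C(j/N)^{-1/\alpha}$ for $j\leq n_*$, and $y_{\lceil rN\rceil}\to r^{-1/\alpha}$ for each $r>0$. By dominated convergence, the three sums divided by $N$ tend to the integrals over $r>0$ of the summands at $y=r^{-1/\alpha}$. These integrals are $\pi/\sin\pi\alpha$ multiplied by $\alpha$, $\alpha(1-\alpha)$ and $1-\alpha$, respectively.
\end{proof}

We next describe the model given the parameter $\phi=(\theta,\sigma^2,\tau^2,\tau'^2)$. Write $s=\tau^2+\tau'^2$, $\rho=\sigma_0^2/\sigma^2$ and $g=\zeta-\hat y(\cdot,\theta)$. Given $\phi$ and the runs, the prior of the true process is Gaussian with mean $\hat y(\cdot,\theta)$ and covariance $\langle\Phi(\cdot,x),G\Phi(\cdot,x')\rangle_\N$, where
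\[
G=\tau^2I+\tau'^2(I-W_\theta).
\]
Put
\[
\Sigma=\sigma^{-2}SGS^*,\qquad H=\Sigma(I+\Sigma)^{-1},\qquad\beta=(I-H)Sg,
\]
and let $H_0$ be the matrix $H$ for $G=s_nI$ and $\sigma=\sigma_0$. With $e=(e_1,\ldots,e_n)^\T$, the conditional posterior mean satisfies
\begin{equation}\label{condmean}
\hat\zeta_\phi=\hat y(\cdot,\theta)+\sigma^{-2}GS^*(I-H)(e+Sg),\qquad S(\hat\zeta_\phi-\zeta)=He-\beta .
\end{equation}
The conditional posterior covariance at the design points is $\sigma^2H$.

From here on, $y_1\geq\cdots\geq y_n$ denote the eigenvalues of $\Sigma$. Since $\tau^2I\leq G\leq sI$,
\begin{equation}\label{sandwich}
\tau^2\lambda_j\leq\sigma^2y_j\leq s\lambda_j .
\end{equation}
If at most $k$ eigenvalues of $W_\theta$ exceed $\eta\in[0,1)$, then $G\geq s(I-W_\theta)$ dominates $(1-\eta)s$ times a projection of codimension $k$. Interlacing of eigenvalues then gives
\begin{equation}\label{interlace}
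\sigma^2y_j\geq(1-\eta)s\lambda_{j+k}.
\end{equation}

Minus twice the log likelihood ratio of $\phi$ against the true distribution of the physical responses is
\begin{equation}\label{Delta}
\Delta=-n\log\rho+\log\det(I+\Sigma)+\frac{(e+Sg)^\T(I-H)(e+Sg)}{\sigma^2}-\frac{|e|^2}{\sigma_0^2}.
\end{equation}
Its mean over $e$ is $K+Q$, where both terms are nonnegative:
\begin{align}
K&=\sum_{j=1}^n\Lambda\Big(\frac{\rho}{1+y_j}\Big)=n\Lambda(\rho)+\sum_{j=1}^n\psi(y_j)+(1-\rho)\tr H,\label{K}\\
Q&=\frac{(Sg)^\T(I-H)Sg}{\sigma^2}=\frac{|\beta|^2}{\sigma^2}+\langle f_\phi,G^{-1}f_\phi\rangle_\N .\label{Q}
\end{align}
Here $f_\phi=\sigma^{-2}GS^*\beta$, which satisfies $S(g-f_\phi)=\beta$. Since also $Q=\langle f_\phi,G^{-1}g\rangle_\N$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{Qupper}
Q\leq\langle g,G^{-1}g\rangle_\N\leq\|g\|_\N^2/\tau^2 .
\end{equation}

\begin{lemma}\label{lem:noise}
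Under the conditions of Theorem \ref{th:main}, let $\bar s=\exp(\log^4n)$. With probability tending to one, $|e|^2\leq2n\sigma_0^2$, and for all $\phi$ with $s\leq\bar s$,
\begin{align}
|e^\T Me-\sigma_0^2\tr M|&\leq C(1+\|M\|_F)\log^4n\quad\text{for }M=H,\ H_0^2,\ (H-H_0)^2,\label{quad}\\
|\Delta-K-Q|&\leq C\{1+(K+Q)^{1/2}\}\log^4n,\label{expansion}
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Condition on the design and put $M_1=\rho(I-H)-I$. For a fixed symmetric $M$ and $r>0$, Lemma 1 of \citet{LM00}, applied to the positive and negative parts of $M$, gives
\[
\mathbb{P}\big(|\sigma_0^{-2}e^\T Me-\tr M|>4\|M\|_F\sqrt r+4\|M\|r\big)\leq4e^{-r}.
\]
Also $\mathbb{P}(|e^\T\beta|>\sigma_0|\beta|\sqrt{2r})\leq2e^{-r}$. The matrix $M_1$ and the matrices in (\ref{quad}) have bounded operator norms.

The map $z\mapsto\Phi^s(\cdot,z)$ is H\"older continuous into $\N^s$, and $\|\hat y\|_{\N^s}^2\leq n^C$. For a cheap code, $y^s$ is Lipschitz continuous. Moreover $(I+\Sigma)^{-1}$ is a Lipschitz function of $\Sigma\geq0$. Hence, on $\{s\leq\bar s\}$, these matrices and $\beta$ are H\"older functions of $\phi$ with constants at most $\exp(C\log^4n)$. There is thus a net of at most $\exp(C\log^4n)$ parameters that approximates them within $n^{-3}$. A union bound with $r$ a large multiple of $\log^4n$, together with $|e|^2\leq2n\sigma_0^2$, proves (\ref{quad}). It also proves the same bound for $M_1$, and $|e^\T\beta|\leq C(1+|\beta|)\log^4n$.

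Now $\Delta-K-Q=\sigma_0^{-2}e^\T M_1e-\tr M_1+2\sigma^{-2}e^\T\beta$. Since $(r-1)^2\leq C\Lambda(r)$ on bounded subsets of $(0,\infty)$, we have $\|M_1\|_F^2\leq CK$. By (\ref{Q}), $|\beta|^2\leq CQ$. This gives (\ref{expansion}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For each $n$, fix an arbitrary realization in the events of Lemmas \ref{lem:design} and \ref{lem:noise}. The rest of the argument is deterministic. Put
\[
t=\tau^2/s_n,\quad u=\tau'^2/s_n,\quad t_n=\tau_n^2/s_n,\quad u_n=\tau_n'^2/s_n=1-t_n .
\]
It suffices to show that every subsequence has a further subsequence along which the conclusions hold. So we may assume $t_n\to t_\infty\in[0,1]$.

The first-order conditions for (\ref{objective}) are
\begin{equation}\label{foc}
B=t_n^2s_nV_n,\qquad A_l=\tau_n'^2(l+u_nV_n),
\end{equation}
the second for the fully Bayesian predictor only. The first implies $V_n\geq cD_n$, so powers of $\log n$ are negligible against powers of $V_n$. For an expensive code, (A4) gives $A_l\geq\max_jy^s(z_j)^2\geq c$. Hence $\tau_n^2$, and $\tau_n'^2$ when it is nonzero, lie between $n^{-C}$ and $n^C$.

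The fill distance tends to zero, so
\begin{equation}\label{power}
\sup_z\|(I-P_l)\Phi^s(\cdot,z)\|_{\N^s}\to0,
\end{equation}
and $P_l\to I$ strongly. If $y^s\in\N^s$, then $\hat y=P_ly^s$, and (\ref{restriction}) gives
\begin{equation}\label{uniform}
\sup_\theta\|g-\epsilon(\cdot,\theta)\|_\N\to0 .
\end{equation}
This is trivially true for a cheap code.

Let $\nu$ be the prior of $\phi$, with a point mass for $\tau'^2$ when that variance is fixed. The posterior is $\Pi_n(d\phi)\propto e^{-U/2}\nu(d\phi)$ with $U=\Delta+R$. In the fully Bayesian case, $R$ is $A_l/\tau'^2+l\log\tau'^2$ minus its value at $\tau_n'^2$. By (\ref{foc}),
\begin{equation}\label{R}
R=l\Lambda(u_n/u)+V_n(u_n^2/u-u_n)\geq-V_n .
\end{equation}
In the other cases $u=u_n$ and $R=0$, so (\ref{R}) still holds if $u_n/u$ is read as $1$.

\medskip\noindent\textit{Step 1: the normalizing constant.}
Put $U_n=(t_n+1/\alpha)V_n$. We show that
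\begin{equation}\label{denominator}
\int e^{-U/2}d\nu\geq\exp\{-U_n/2-o(V_n)\}.
\end{equation}
Fix $\eta>0$. If (\ref{uniform}) holds, let $\tilde t_n=t_n$, and let $\Theta_n$ be the set where $\|\epsilon(\cdot,\theta)\|_\N^2<(1+\eta)B$. Otherwise the second alternative of (C2) holds. Then $t_n\to0$ by (\ref{foc}), and $\delta_n:=\int\|g\|_\N^2\,d\pi/(s_nV_n)\to0$. In this case let $\tilde t_n=\max(t_n,\delta_n^{1/2})$, and let $\Theta_n$ be the set where $\|g\|_\N^2\leq2\delta_ns_nV_n$. In both cases $\pi(\Theta_n)$ is bounded away from zero.

Consider the parameters with
\[
\theta\in\Theta_n,\quad0\leq\sigma^2-\sigma_0^2\leq1/n,\quad\tilde t_n\leq t\leq(1+1/n)\tilde t_n,
\]
and, in the fully Bayesian case, $u_n\leq u\leq(1+1/l)u_n$. By (A3) they have $\nu$-measure at least $n^{-C}$. For these parameters, (\ref{Qupper}) and (\ref{foc}) give $Q\leq\{t_n+\eta+o(1)\}V_n$. Since $s\sim s_n$, we get $K\leq\{1/\alpha+o(1)\}V_n$ from (\ref{sandwich}), (\ref{K}) and Lemma \ref{lem:design}(iii). Also $R\leq o(1)$. By (\ref{expansion}), $U\leq U_n+\{\eta+o(1)\}V_n$. As $\eta$ is arbitrary, (\ref{denominator}) follows.

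Since $\nu$ is a probability measure, there are therefore $\eta_n\to0$ such that
\[
\mathcal{G}_n=\{\phi:\theta\in\operatorname{supp}\pi,\ U\leq U_n+\eta_nV_n\}
\]
satisfies $\Pi_n(\mathcal{G}_n^c)\leq\exp(-V_n^{1/2})$.

\medskip\noindent\textit{Step 2: very large variances.}
Let $s>\bar s$. By (\ref{Delta}), $\Delta\geq\log\det(I+\Sigma)-Cn$. If $\tau^2\geq s/2$ or $l\leq n_*/2$, then $y_j\geq s\lambda_{n_*}/(2\sigma^2)\geq sn^{-C}$ for $j\leq n_*/2$. This follows from (\ref{sandwich}), or from (\ref{interlace}) with $\eta=0$ and $k=l$. In the remaining case $\tau'^2>s/2$ and $l>n_*/2$. The predictor is then fully Bayesian, and $R\geq l(\log s-C\log n)-V_n$.

Because $n_*\log s\gg n$, we have $U\geq(n_*/3)\log s$ in every case when $n$ is large. Thus $s\leq\bar s$ on $\mathcal{G}_n$. Splitting $\mathcal{G}_n^c$ at $s=\bar s$ and using Step 1, we obtain
\begin{equation}\label{bad}
n^C\int_{\mathcal{G}_n^c}(1+s)\,d\Pi_n\to0\qquad\text{for every }C .
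\end{equation}

\medskip\noindent\textit{Step 3: the parameters in $\mathcal{G}_n$.}
Take any sequence $\phi=\phi_n\in\mathcal{G}_n$. By (\ref{expansion}) and (\ref{R}),
\begin{equation}\label{budget}
K+Q+R\leq U_n+o(V_n),
\end{equation}
and each of $K$, $Q$, $l\Lambda(u_n/u)$ and $V_nu_n^2/u$ is $O(V_n)$. We show that
\begin{equation}\label{goal}
\sigma\to\sigma_0,\qquad s\sim s_n,\qquad|\beta|^2=o(V_n),\qquad\tr H\sim V_n/(1-\alpha).
\end{equation}

(a) There are $k=o(V_n)$ and $s^-=\{1-o(1)\}s-o(s_n)$ such that
\begin{equation}\label{lower}
\sigma^2y_j\geq s^-\lambda_{j+k}\quad\text{for all }j .
\end{equation}
Under the first alternative of (C3), use (\ref{interlace}) with $k\leq\tr W_\theta/\eta$ and $\eta\to0$ slowly enough. Otherwise $u_n\to0$, and it is enough to show $u\to0$, because we can then take $s^-=\tau^2$ and $k=0$ in (\ref{sandwich}). Only the fully Bayesian case needs an argument. There, (\ref{foc}) shows that $s_nV_n$ is bounded and that $l/V_n=A_l/(u_ns_nV_n)-u_n\to\infty$. Hence $\Lambda(u_n/u)\to0$, and $u\sim u_n\to0$.

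(b) Every $y_j\geq2\rho$ contributes at least $\Lambda(1/2)$ to $K$. So $y_j$ is bounded at $j=\lceil CV_n\rceil$ for a suitable $C$. At this index $\lambda_{j+k}\asymp nV_n^{-1/\alpha}\asymp1/s_n$, and (\ref{lower}) gives $s=O(s_n)$. For $j\geq n_*$ it follows that $y_j\leq C(V_n/n_*)^{1/\alpha}\to0$. Since $K=o(n)$, the first expression in (\ref{K}) now forces $\rho\to1$.

(c) We claim that $t+u$ is bounded away from zero and that
\begin{equation}\label{QR}
\frac{Q+R}{V_n}\geq\frac{|\beta|^2}{\sigma^2V_n}+\frac1{t+u}-u_n-o(1).
\end{equation}
If $t_\infty=0$, then $u_n\to1$ and $u_n^2/u$ is bounded, so the claim follows from (\ref{Q}) and (\ref{R}).

Suppose $t_\infty>0$. Then $s_nV_n$ is bounded, so the second alternative of (C2) fails and (\ref{uniform}) holds. Define
\[
f_1=\tau^2G^{-1}f_\phi,\qquad F=\tau'^2(I-P_l)E_\theta G^{-1}f_\phi .
\]
Then $f_\phi=f_1+F(\cdot,\theta)$ and
\[
\langle f_\phi,G^{-1}f_\phi\rangle_\N=\|f_1\|_\N^2/\tau^2+\|F\|_{\N^s}^2/\tau'^2,
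\]
where $F$ and the last term are absent if $\tau'=0$. Both squared norms are at most $sQ=O(1)$. Since $P_lF=0$, (\ref{power}) shows that $F\to0$ uniformly. Also $\|g-f_\phi\|_n^2=|\beta|^2/n\to0$. With (\ref{uniform}) we get $\|\epsilon(\cdot,\theta)-f_1\|_n\to0$, and then $\|\epsilon(\cdot,\theta)-f_1\|_2\to0$ by Lemma \ref{lem:design}(i).

Along any subsequence with $\theta\to\theta_\infty\in\operatorname{supp}\pi$, the functions $f_1$ are bounded in $\N$ and converge to $\epsilon(\cdot,\theta_\infty)$ in $L_2$. They therefore converge weakly in $\N$, and so $\liminf\|f_1\|_\N^2\geq B$. By (\ref{Q}) and (\ref{foc}),
\[
\frac{Q}{V_n}\geq\frac{|\beta|^2}{\sigma^2V_n}+\{1-o(1)\}\frac{t_n^2}{t}.
\]
In particular $t$ is bounded away from zero. The claim follows from (\ref{R}) and the inequality $t_n^2/t+u_n^2/u\geq(t_n+u_n)^2/(t+u)=1/(t+u)$.

(d) By (b) and (c), $s\asymp s_n$, and hence $s^-\sim s$. Applying Lemma \ref{lem:design}(iii) to the bounds (\ref{sandwich}) and (\ref{lower}) gives
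\[
\tr H\sim\frac{(t+u)^\alpha V_n}{1-\alpha},\qquad\sum_j\psi(y_j)\sim\frac{(t+u)^\alpha V_n}{\alpha}.
\]
Since $\rho\to1$, (\ref{K}) yields $K/V_n\geq(t+u)^\alpha/\alpha-o(1)$. Inserting this and (\ref{QR}) in (\ref{budget}), we find
\[
\frac{|\beta|^2}{\sigma^2V_n}+\frac1{t+u}+\frac{(t+u)^\alpha}{\alpha}\leq1+\frac1\alpha+o(1).
\]
The function $1/r+r^\alpha/\alpha$ attains its minimum $1+1/\alpha$ only at $r=1$. This proves (\ref{goal}). The sequence $\phi_n$ was arbitrary, so (\ref{goal}) holds uniformly on $\mathcal{G}_n$.

\medskip\noindent\textit{Step 4: the error at the design points.}
Let $\phi\in\mathcal{G}_n$, and let $\bar H$ be the matrix $H$ with $G$ replaced by $sI$. Then $0\leq\bar H-H\leq I$, so $\|\bar H-H\|_F^2\leq\tr\bar H-\tr H$. The matrices $\bar H$ and $H_0$ are also ordered, so $\|\bar H-H_0\|_F^2\leq|\tr\bar H-\tr H_0|$. All three traces are asymptotic to $V_n/(1-\alpha)$. Hence $\|H-H_0\|_F^2=o(V_n)$. By (\ref{condmean}), (\ref{quad}) and (\ref{goal}),
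\[
\sup_{\phi\in\mathcal{G}_n}|S(\hat\zeta_\phi-\zeta)-H_0e|^2=o(V_n).
\]
Outside $\mathcal{G}_n$ the same quantity is at most $n^C$. Thus, by (\ref{bad}),
\begin{equation}\label{linear}
\int|S(\hat\zeta_\phi-\zeta)-H_0e|^2\,d\Pi_n=o(V_n).
\end{equation}
By (\ref{quad}) and Lemma \ref{lem:design}(iii), $|H_0e|^2\sim\sigma_0^2\tr H_0^2\sim\sigma_0^2V_n$. Since $\hat\zeta=\int\hat\zeta_\phi\,d\Pi_n$, the first part of (\ref{mainformula}) follows from Jensen's inequality.

The sum of the posterior variances is
\[
\int\sigma^2\tr H\,d\Pi_n+\int|S(\hat\zeta_\phi-\hat\zeta)|^2\,d\Pi_n .
\]
The second integral is $o(V_n)$ by (\ref{linear}). The first is asymptotic to $\sigma_0^2V_n/(1-\alpha)$ by (\ref{goal}) and (\ref{bad}).

\medskip\noindent\textit{Step 5: the $L_2$ error.}
By (\ref{condmean}) and $G^2\leq sG$,
\[
\|\hat\zeta_\phi-\hat y(\cdot,\theta)\|_\N^2\leq\frac{s}{\sigma^2}(e+Sg)^\T H(I-H)(e+Sg)\leq2s\Big(\frac{e^\T He}{\sigma^2}+Q\Big).
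\]
The right side is $O(s_nV_n)$ on $\mathcal{G}_n$ and at most $sn^C$ everywhere. Moreover $\|\hat y(\cdot,\theta)\|_\N^2\leq A_l$ by (\ref{restriction}); for a cheap code, replace $A_l$ by a constant. By (\ref{bad}), $\|\hat\zeta-\zeta\|_\N^2=O(1+A_l+s_nV_n)$.

Since $1/\alpha-1=2\upsilon/d$, the quantity $n\lambda_*(1+A_l)$ is bounded by a power of $\log n$. Also $n\lambda_*s_n\asymp(V_n/n_*)^{1/\alpha}\to0$. Hence $\lambda_*\|\hat\zeta-\zeta\|_\N^2=o(V_n/n)$, and Lemma \ref{lem:design}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cheap}]
Here $t_n=1$, so $s_nV(s_n)=B$ by (\ref{foc}). Solving gives $V_n=v^{1/(1+\alpha)}(nB/\sigma_0^2)^{\alpha/(1+\alpha)}$, and Theorem \ref{th:main} yields the first statement. For the second, apply the first also to the point mass prior at $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
Since $P_l\to I$ strongly, $A_l\to a^2\|\zeta\|_\N^2$. For all three predictors $\tau_n'^2\leq A_l/l\to0$. By (\ref{foc}), $\tau_n^4=Bs_n/V_n=o(s_n)$. Thus $s_n\leq o(1)+o(s_n^{1/2})$, so $s_n\to0$ and $V_n=O(n^\alpha)$. This proves (C1), and (C2) holds by assumption.

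To check (C3), recall that $s_nV_n\geq B$, so $V_n\geq cD_n$ and $s_n\geq c/D_n$. If $\kappa=\infty$, then $\tau_n'^2\leq A_l/l=o(s_n)$. If $\kappa=0$, then $\tr W_\theta\leq l=o(V_n)$. If $0<\kappa<\infty$, then Lemma \ref{lem:trace} and the spread condition give $\sup_\theta\tr W_\theta=o(l)=o(V_n)$.

By Theorem \ref{th:main} and (\ref{benchmark}), the ratio in (\ref{ratio}) is asymptotic to $V_n/D_n$. Put $\xi_n=(s_nV_n)^{1/2}/\|\zeta\|_\N$. The definitions of $V$ and $D_n$ give $V_n/D_n=\xi_n^{d/(\upsilon+d)}$. The first equation in (\ref{foc}) gives $t_n=b/\xi_n$ and $u_n=(\xi_n-b)/\xi_n$. For the plug-in predictor $u_n=0$, so $\xi_n=b$. For the fully Bayesian predictor, the second equation in (\ref{foc}) becomes
\[
\frac{A_l}{\|\zeta\|_\N^2}=\xi_n^2u_n\Big(u_n+\frac{l}{V_n}\Big)=(\xi_n-b)^2+\frac{l}{D_n}\,\xi_n^{\frac{\upsilon}{\upsilon+d}}(\xi_n-b).
\]
For the two-stage predictor $A_l=l\tau_n'^2$, which is the same equation without the term $(\xi_n-b)^2$. Each term on the right increases continuously from $0$ to $\infty$ on $[b,\infty)$. The stated limits follow by letting $n\to\infty$. For the two-stage predictor with $\kappa=0$, we get $\xi_n\to\infty$ and $\xi_n^{(2\upsilon+d)/(\upsilon+d)}\sim a^2D_n/l$, so $V_n/D_n\sim(a^2D_n/l)^\alpha$.
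\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:breakeven}]
By (\ref{restriction}) and the triangle inequality,
\[
(a+b)\|\zeta\|_\N\geq\|y^s(\cdot,\theta')\|_\N+\|\zeta-y^s(\cdot,\theta')\|_\N\geq\|\zeta\|_\N .
\]
Equality in the last step requires $y^s(\cdot,\theta')$ to be a multiple of $\zeta$. In both equations of Theorem \ref{th:threshold}, the root $\xi$ is strictly decreasing in $\kappa$. Setting $\xi=1$ gives $\kappa^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kink}]
Here $\N^s=H^{m'}(\Omega\times\Theta)$ with $m'=m+q/2$, and $m\geq2$. Let $f_0$ be the kink term in (\ref{kink}) and $\hat f_0$ its interpolant. Then $\hat y=P_ly_0+\hat f_0$, and $P_ly_0$ is bounded in $\N^s$. We first show that
\begin{equation}\label{kinknorms}
A_l\asymp h^{3-2m'}\asymp lh^{3-2\upsilon},\qquad1+\int\|\zeta-\hat y(\cdot,\theta)\|_\N^2\,\pi(d\theta)\leq Ch^qA_l .
\end{equation}

Let $F_h=f_0\cdot\{1-\chi((\theta^{(1)}-1/2)/h)\}$, with a cutoff $\chi$ on $\mathbb{R}$ as in the proof of Lemma \ref{lem:trace}. This smooth function equals $f_0$ on the lattice. Its derivatives of order $k\geq2$ are $O(h^{1-k})$ and are supported on a slab of width $h$. Hence $\|F_h\|_{H^k}^2\leq Ch^{3-2k}$ for integers $k\geq2$, and by interpolation for real $k\geq2$. The interpolant has minimal norm, so $\|\hat f_0\|_{\N^s}^2\leq Ch^{3-2m'}$.

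For the reverse bound, fix an integer $k>m'$, and let $\nabla_h^k$ be the $k$th difference with step $h$ in the direction of $\theta^{(1)}$. For $F\in H^{m'}(\mathbb{R}^{d+q})$ with Fourier transform $\tilde F$,
\begin{equation}\label{differences}
\sum_{z\in h\mathbb{Z}^{d+q}}|\nabla_h^kF(z)|^2\leq Ch^{2m'-d-q}\int|\omega|^{2m'}|\tilde F(\omega)|^2\,d\omega .
\end{equation}
By scaling it suffices to check this for $h=1$. The Sobolev embedding on unit cubes bounds the sum by $C\|\nabla_1^kF\|_{H^{m'}}^2$, and the Fourier multiplier of $\nabla_1^k$ is at most $\min(|\omega|,2)^k$ in modulus. This proves (\ref{differences}). Apply it to an extension of $\hat f_0$ with comparable norm. A difference whose last node has $\theta^{(1)}=1/2+h$ equals $h$, and there are at least $h^{1-d-q}$ such differences within the cube. Thus $\|\hat f_0\|_{\N^s}^2\geq ch^{3-2m'}$. Since $l\asymp h^{-d-q}$, the first part of (\ref{kinknorms}) follows.

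A function $F\in H^{m'}(\Omega\times\Theta)$ that vanishes on the lattice satisfies $\|F\|_{L_2}\leq Ch^{m'}\|F\|_{H^{m'}}$ for small $h$ \citep{ALT07}. By interpolation, $\|F\|_{H^m}\leq Ch^{q/2}\|F\|_{H^{m'}}$. Taking $F=\hat f_0-F_h$ gives
\[
\int_\Theta\|(\hat f_0-F_h)(\cdot,\theta)\|_\N^2\,d\theta\leq C\|\hat f_0-F_h\|_{H^m(\Omega\times\Theta)}^2\leq Ch^qA_l .
\]
Each $F_h(\cdot,\theta)$ is a bounded constant, and $h^qA_l\asymp h^{3-2m}\to\infty$. Since $\pi$ has a bounded density, the second part of (\ref{kinknorms}) follows.

Next we compute $V_n$. For both predictors,
\begin{equation}\label{Abound}
A_l\leq s_n(l+V_n).
\end{equation}
If $s_nV_n$ were bounded along a subsequence, then $s_n\to0$ and $A_l=o(l)$ along it, contrary to (\ref{kinknorms}) and $\upsilon\geq3/2$. So $s_nV_n\to\infty$, and $u_n\to1$ by (\ref{foc}). Therefore $s_n\sim A_l/l$ for the two-stage predictor, and $s_n\sim A_l/(l+V_n)$ for the fully Bayesian predictor. With $V_n\asymp(ns_n)^\alpha$ and (\ref{kinknorms}), this gives the stated orders of $V_n$. Both expressions in the theorem are of larger order than $n^{\alpha/(1+\alpha)}\asymp D_n$.

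It remains to check the conditions of Theorem \ref{th:main}. The two expressions can be written as
\[
(nh^{3-2\upsilon})^\alpha=h^{-d}(nh^{d+3})^\alpha,\qquad
(nlh^{3-2\upsilon})^{\frac\alpha{1+\alpha}}\asymp h^{-d}(nh^{d+3-q})^{\frac\alpha{1+\alpha}}.
\]
Hence $h^{-d}=o(V_n)$. Lemma \ref{lem:trace} with $r=h$ gives $\tr W_\theta\leq Ch^{-d}$, which proves (C3). By (\ref{Abound}),
\[
\frac{h^qA_l}{s_nV_n}\leq\frac{Ch^{-d}}{V_n}+h^q\to0,
\]
so (\ref{kinknorms}) proves (C2). Finally, $h^{-1}\leq n^{1/(d+3)}$ for large $n$. This gives $A_l\leq n^C$ and $V_n\leq Cn^{d/(d+3)}$, which is (C1).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF03}
Adams, R. A. and J. J. F. Fournier (2003). \textit{Sobolev Spaces} (2nd ed.). Academic Press.

\bibitem[Arcang\'eli et al.(2007)]{ALT07}
Arcang\'eli, R., M. C. L\'opez de Silanes, and J. J. Torrens (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \textit{Numer. Math.} 107, 181--211.

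\bibitem[Dai and Chien(2018)]{DC18}
Dai, X. and P. Chien (2018). Another look at statistical calibration: a non-asymptotic theory and prediction-oriented optimality. arXiv:1802.00021.

\bibitem[Gu et al.(2022)]{GXW22}
Gu, M., F. Xie, and L. Wang (2022). A theoretical framework of the scaled Gaussian stochastic process in prediction and calibration. \textit{SIAM/ASA J. Uncertain. Quantif.} 10, 1435--1460.

\bibitem[Higdon et al.(2004)]{H04}
Higdon, D., M. Kennedy, J. C. Cavendish, J. A. Cafeo, and R. D. Ryne (2004). Combining field data and computer simulations for calibration and prediction. \textit{SIAM J. Sci. Comput.} 26, 448--466.

\bibitem[Karvonen et al.(2020)]{K20}
Karvonen, T., G. Wynne, F. Tronarp, C. J. Oates, and S. S\"arkk\"a (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \textit{SIAM/ASA J. Uncertain. Quantif.} 8, 926--958.

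\bibitem[Kennedy and O'Hagan(2001)]{KO01}
Kennedy, M. C. and A. O'Hagan (2001). Bayesian calibration of computer models. \textit{J. R. Stat. Soc. Ser. B} 63, 425--464.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \textit{Ann. Statist.} 28, 1302--1338.

\bibitem[Liu et al.(2009)]{LBB09}
Liu, F., M. J. Bayarri, and J. O. Berger (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. \textit{Bayesian Anal.} 4, 119--150.

\bibitem[Minsker(2017)]{M17}
Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \textit{Statist. Probab. Lett.} 127, 111--119.

\bibitem[Nychka(1988)]{N88}
Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \textit{J. Amer. Statist. Assoc.} 83, 1134--1143.

\bibitem[Roberts et al.(2026)]{RDH26}
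Roberts, A. G., M. Dietze, and J. H. Huggins (2026). Propagating surrogate uncertainty in Bayesian inverse problems. arXiv:2601.03532.

\bibitem[Sniekers and van der Vaart(2015)]{SV15}
Sniekers, S. and A. van der Vaart (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \textit{Electron. J. Stat.} 9, 2475--2527.

\bibitem[Stuart and Teckentrup(2018)]{ST18}
Stuart, A. M. and A. L. Teckentrup (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. \textit{Math. Comp.} 87, 721--753.

\bibitem[Szab\'o et al.(2013)]{SVZ13}
Szab\'o, B., A. W. van der Vaart, and J. H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \textit{Electron. J. Stat.} 7, 991--1018.

\bibitem[Tropp(2015)]{T15}
Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Found. Trends Mach. Learn.} 8, 1--230.

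\bibitem[Tuo et al.(2020)]{TWW20}
Tuo, R., Y. Wang, and C. F. J. Wu (2020). On the improved rates of convergence for Mat\'ern-type kernel ridge regression with application to calibration of computer models. \textit{SIAM/ASA J. Uncertain. Quantif.} 8, 1522--1547.

\bibitem[Tuo and Wu(2016)]{TW16}
Tuo, R. and C. F. J. Wu (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \textit{SIAM/ASA J. Uncertain. Quantif.} 4, 767--795.

\bibitem[Tuo and Wu(2018)]{TW18}
Tuo, R. and C. F. J. Wu (2018). Prediction based on the Kennedy-O'Hagan calibration model: asymptotic consistency and other properties. \textit{Statist. Sinica} 28, 743--759. arXiv:1703.01326.

\bibitem[Wahba(1985)]{W85}
Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \textit{Ann. Statist.} 13, 1378--1402.

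\bibitem[Wendland(2005)]{Wen05}
Wendland, H. (2005). \textit{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Widom(1963)]{Wid63}
Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \textit{Trans. Amer. Math. Soc.} 109, 278--295.

\end{thebibliography}

\end{document}
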